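# Nonparametric inference for exchangeable copulas under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaplan–Meier weighted estimators of the copula of a covariate and a right-censored lifetime rest on two conditions of Stute. The censoring time must be independent of the lifetime and, given the lifetime, the failure indicator must be independent of the covariate. We show that the first condition can be removed when the copula is exchangeable. If every lifetime has a positive chance of being observed, a copula with a continuous density on $[0,1]^2$ is identified, without any completeness assumption. If that chance is bounded below and the density is $s$-Hölder, $0<s\le1$, the minimax sup-norm rate is $n^{-s^2/\{2(s+1)^2\}+o(1)}$, for the copula as well as for its density. Under a nondegeneracy condition and further smoothness, a local-linear density estimator is equivalent to an oracle estimator, and a copula estimator has a root-$n$ i.i.d. representation. Without exchangeability, the same smoothness gives at best a logarithmic minimax rate. A local result allows limited follow-up and covers the Gaussian, Clayton and Frank copulas.

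**Key words:** Copula density; dependent censoring; exchangeability; i.i.d. representation; minimax rate; shadow variable

## 1 Introduction

The copula of a covariate $X$ and a lifetime $Y$ describes their association on a scale free of the margins. When $Y$ is right-censored by a variable $C$, with failure indicator $\delta$, nonparametric copula estimators are commonly built on the Kaplan–Meier weights of Stute (1993, 1996). Gribkova & Lopez (2015) proved weak convergence of such estimators. Rabhi & Bouezmarni, in the report that motivates this work, gave i.i.d. representations for a copula estimator and for a local-linear estimator of its density; see also Rabhi et al. (2025). Stute's weights require that $Y$ and $C$ be independent, and that $P[\delta=1\mid X,Y]=P[\delta=1\mid Y]$.

The first requirement fails when subjects leave a study because of their prognosis, and it cannot simply be omitted (Tsiatis, 1975). The usual remedy is to model the pair $(Y,C)$. Zheng & Klein (1995) take its copula as known. Czado & Van Keilegom (2023) and Deresa & Van Keilegom (2024) use a parametric copula with parametric or semiparametric margins. Heckman & Honoré (1989) use structured covariate effects with large support, and Tedesco (2026) uses an Archimedean copula with an excluded covariate.

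The second requirement is known in the missing data literature, where $X$ would be called a shadow variable. Tang et al. (2003) exploited it in parametric regression. D'Haultfœuille (2010) and Miao et al. (2015) showed that it identifies the joint law nonparametrically under a completeness condition, through an ill-posed integral equation. Li et al. (2021) obtained root-$n$ inference without completeness for mean functionals in the range of a conditional expectation operator. These are the results closest to ours. In their nonparametric model the copula cannot in general be estimated at any polynomial rate, as Proposition 2 below shows.

In this paper we keep Stute's second condition, leave the dependence between $Y$ and $C$ unspecified, and assume that the copula of $(X,Y)$ is exchangeable. This is a real restriction, but it holds for all bivariate Archimedean and elliptical copulas and does not relate the two margins. The uncensored data reveal the copula density with one argument distorted by an unknown increasing map. We estimate this map by restoring the symmetry.

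An argument on the orbits of the map gives identification and a stability inequality, neither of which requires $X$ to be informative about $Y$. When the probability of observing a lifetime is bounded below, we determine the minimax exponent over Hölder classes of order $s\le1$. For Lipschitz densities it is $1/8$. For smooth nondegenerate models, we obtain i.i.d. representations at the rates familiar from independent censoring. To our knowledge, exchangeability has not previously been used to correct for dependent censoring.

Section 2 defines the estimators and states the results. All proofs are in the appendix.

## 2 Estimators and main results

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbf 1(Y\le C)$. The margins $F_1$ and $F_2$ of $X$ and $Y$ are continuous and unknown. The pair $(U,V)=(F_1(X),F_2(Y))$ has distribution function $\mathbb C$ and density $c$. Subscripts $1,2$ on a bivariate function denote partial derivatives, and $\|\cdot\|$ is the supremum norm. We assume:

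**(S)** $P[\delta=1\mid X,Y]=p(V)$ for an unknown function $p$, with $p>0$ almost everywhere.

**(E)** $c(u,v)=c(v,u)$.

Put $\bar p=P[\delta=1]$, $L(z)=P[Z\le z\mid\delta=1]$ and $W=L(Z)$, and let
$$\psi(v)=\frac1{\bar p}\int_0^vp(t)\,dt,\qquad \varphi=\psi^{-1}.$$
Given $\delta=1$, the pair $(U,V)$ has density $c(u,v)\psi'(v)$, and $W=\psi(V)$. Hence the law $H$ of $(U,W)$ given $\delta=1$ has a density $k$, and
$$k(u,w)=c(u,\varphi(w)),\qquad F_2=\varphi\circ L.\tag{1}$$
Since $X$ is always observed, the law of the data determines $k$. The problem is to find $\psi$.

All homeomorphisms below are increasing. For a homeomorphism $\chi$ of $[0,1]$, the asymmetry that it creates is
$$\Delta(\chi)=\sup_{u,v}|c(u,\chi(v))-c(\chi(u),v)|.$$
Linearization at the identity leads to the operators
$$\mathcal Tq(u,v)=c_2(u,v)q(v)-c_2(v,u)q(u),\qquad \mathcal Lq(v)=\int_0^1c_2(u,v)\,\mathcal Tq(u,v)\,du.$$
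Some of our results use the following nondegeneracy condition.

**(R)** $c$ is continuously differentiable on $[0,1]^2$, $\nu(v):=\int_0^1c_2(u,v)^2du>0$ for every $v$, and $\mathcal Tq=0$ has no nonzero continuous solution.

**Proposition 1** *Suppose (E) holds, and let $\chi$ be any homeomorphism of $[0,1]$.*

1. *If $|c(u,v)-c(u,v')|\le B|v-v'|^s$ for all $u,v,v'$, then for every integer $J\ge1$,*
$$\sup_{u,v}|c(u,\chi(v))-c(u,v)|\le BJ^{-s}+2J\Delta(\chi).$$
2. *If (R) holds, then $\mathcal L$ is invertible on the bounded measurable functions, and $\|\chi-\mathrm{id}\|\le B_c\,\Delta(\chi)$ for a constant $B_c$ depending only on $c$.*

**Theorem 1** *Suppose (S) and (E) hold and $c$ is continuous on $[0,1]^2$ except possibly at the corners. Suppose also that $c$ is continuous at $(0,1)$, or that $c$ is not identically $1$ on the four open edges.*

1. *Every model that satisfies (S) and (E) and gives the same law to $(X,Z,\delta)$ has the same copula.*
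2. *If $v\mapsto c(\cdot,v)$ is constant on no interval, every such model also has the same $F_2$.*

Part 1 covers the independence copula. It also covers the Gaussian, Student, Gumbel and positive-parameter Clayton copulas, whose densities are unbounded but vanish along an edge.

We turn to estimation. Let $N=\sum_i\delta_i$. Let $\widehat F_1$ be the empirical distribution function of all the $X_i$, and $\widehat L$ that of the uncensored $Z_i$. Put $\widehat U_i=\widehat F_1(X_i)$ and $\widehat W_i=\widehat L(Z_i)$. Let $K$ be a symmetric density supported on $[-1,1]$, with a Lipschitz derivative on $\mathbb R$. For a bandwidth $h\le1/2$, the local-linear kernel of Lejeune & Sarda (1992) and Jones (1993) is
$$\mathcal K_x(y)=\frac1hK\Big(\frac{x-y}h\Big)\frac{a_2-a_1(x-y)/h}{a_0a_2-a_1^2},\qquad a_l=\int_{(x-1)/h}^{x/h}t^lK(t)\,dt.$$
We estimate $k$ by
$$\widehat k(u,w)=\frac1N\sum_{i=1}^n\delta_i\,\mathcal K_u(\widehat U_i)\,\mathcal K_w(\widehat W_i).$$
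Given a set $\Psi$ of homeomorphisms containing $\psi$, let $\widehat\psi$ minimize, to within $1/n$,
$$\sup_{u,v}\big|\widehat k(u,\alpha(v))-\widehat k(v,\alpha(u))\big|\quad\text{over }\alpha\in\Psi,\tag{2}$$
and set $\widehat c(u,v)=\widehat k(u,\widehat\psi(v))$. For measurability, such minimizations can be restricted to a countable subset whose uniform closure contains the true function.

For $0<s\le1$, $B>0$ and $0<p_0<1$, let $\mathcal P$ be the class of models satisfying (S), (E), $p\ge p_0$ and the Hölder condition of Proposition 1.

**Theorem 2** *Let $\gamma=s^2/\{2(s+1)^2\}$.*

1. *Let $\Psi$ consist of all homeomorphisms and $h=(\log n/n)^{1/(2s+2)}$. For some constant $B'$,*
$$\sup_{P\in\mathcal P}P\big[\|\widehat c-c\|>B'(\log n/n)^\gamma\big]=O(n^{-1}).$$
2. *For every $\eta>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathbb C}}\ \sup_{P\in\mathcal P}P\big[\|\widetilde{\mathbb C}-\mathbb C\|>n^{-\gamma-\eta}\big]\ge\tfrac12.$$

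Integration does not increase the error, so $\gamma$ is the minimax exponent for both $c$ and $\mathbb C$. With complete data, the usual exponents are $s/\{2(s+1)\}$ and $1/2$.

This loss does not occur at smooth models satisfying (R). From now on, $\widehat k$ is computed with bandwidth $(\log n/n)^{1/6}$, and $\varepsilon_n=(\log n/n)^{1/3}$. Let $\Psi$ consist of the homeomorphisms whose derivative is $B$-Lipschitz with values in $[1/B,B]$. Define
$$\widehat\varphi=\widehat\psi^{-1},\qquad\widehat F_2=\widehat\varphi\circ\widehat L,\qquad \widehat V_i=\widehat F_2(Z_i),\qquad \omega_i=\delta_i\,\widehat\varphi'(\widehat W_i)/N.$$
Here $\widehat F_2$ and $\omega_i$ replace the Kaplan–Meier estimator and its weights. With a second bandwidth $h$, put
$$\widehat c^{\,*}(u,v)=\sum_{i=1}^n\omega_i\,\mathcal K_u(\widehat U_i)\,\mathcal K_v(\widehat V_i).$$

To estimate $\mathbb C$ we remove the first-order effect of $\widehat\varphi$ by orthogonalization, a standard semiparametric device (Bickel et al., 1993). Under (E), any antisymmetric function can serve as a correction, because it has mean zero. For $t=(t_1,t_2)$, let
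$$r_t(v)=\mathbf 1(v\le t_2)\int_0^{t_1}c_2(u,v)\,du,\qquad g_t=\mathbf 1_{[0,t_1]\times[0,t_2]}-\mathcal T\mathcal L^{-1}r_t.$$
Then
$$\iint g_t\,c=\mathbb C(t),\qquad \int_0^1g_t(u,v)\,c_2(u,v)\,du=0\quad\text{for all }v.\tag{3}$$
Among the symmetric functions whose derivatives up to order three are bounded by $B$, let $\widetilde c$ be closest to $\widehat c$ in supremum norm, to within $1/n$. Define $\widetilde g_t$ as $g_t$ with $\widetilde c$ in place of $c$, omitting the correction if the inverse does not exist. Our copula estimator is
$$\widehat{\mathbb C}(t)=\sum_{i=1}^n\omega_i\,\widetilde g_t(\widehat U_i,\widehat V_i).$$

**Theorem 3** *Suppose (S), (E) and (R) hold, $c$ has bounded second derivatives, and $p$ is Lipschitz and bounded away from zero. Let $B$ be large enough that $\psi\in\Psi$.*

1. *We have $\|\widehat F_2-F_2\|+\|\widehat c-c\|=O_P(\varepsilon_n)$.*
2. *If $nh^4\to\infty$ and $nh^6(\log n)^2\to0$, then uniformly on $[0,1]^2$,*
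$$\widehat c^{\,*}(u,v)=\frac1n\sum_{i=1}^n\frac{\delta_i}{p(V_i)}\mathcal K_u(U_i)\mathcal K_v(V_i)+o_P\big(n^{-1/2}h^{-1}\big).\tag{4}$$
*At every interior or boundary point with $c(u,v)>0$, the ratio $\{\widehat c^{\,*}(u,v)-c(u,v)\}/\sigma_n$ is asymptotically standard normal, where*
$$\sigma_n^2=\frac{c(u,v)}{n\,p(v)}\int_0^1\mathcal K_u^2\int_0^1\mathcal K_v^2.$$
3. *If the derivatives of $c$ up to order three are bounded by $B$, then uniformly in $t\in[0,1]^2$,*
$$\widehat{\mathbb C}(t)-\mathbb C(t)=\frac1n\sum_{i=1}^n\xi_i(t)+o_P(n^{-1/2}),$$
*where, writing $g_{t,i}=g_t(U_i,V_i)$,*
$$\begin{aligned}\xi_i(t)={}&\frac{\delta_i}{p(V_i)}\big\{g_{t,i}-E[g_{t,i}\mid V_i]\big\}-\big\{E[g_{t,i}\mid U_i]-\mathbb C(t)\big\}\\&-\iint g_t(u,v)\,c_1(u,v)\{\mathbf 1(U_i\le u)-u\}\,du\,dv.\end{aligned}$$
*The process $\sqrt n(\widehat{\mathbb C}-\mathbb C)$ converges weakly in $\ell^\infty([0,1]^2)$ to a centered Gaussian process.*

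The leading term in (4) is the weighted estimator of an oracle who knows $F_1$, $F_2$ and $p$. The next result shows that these rates depend on exchangeability.

**Proposition 2** *Let $c$ be positive and real-analytic on $[0,1]^2$ and satisfy (E) and (R). There is a model with density $c$, independent censoring and $p\equiv1/2$, and a sequence of models satisfying (S), with the following properties.*

1. *$(c_n,p_n)\to(c,1/2)$ uniformly, together with all derivatives up to order three.*
2. *The total variation distance between the laws of the $n$ observations tends to zero.*
3. *$\liminf_n(\log n)^{27}\|\mathbb C_n-\mathbb C\|>0$.*

Finally, we allow $c$ to be unbounded and $p$ to vanish on part of $[0,1]$, as it does when follow-up is limited. Call $c$ *rigid* on a compact interval $I\subset(0,1)$ if two conditions hold. First, (R) holds with $I$ in place of $[0,1]$. Second, the identity is the only nondecreasing $\chi:I\to(0,1)$ with $c(u,\chi(v))=c(\chi(u),v)$ on $I^2$.

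Choose a compact interval $\mathcal W\subset(0,1)$, put $I=\psi^{-1}(\mathcal W)$, and let $\mathcal U\subset(0,1)$ be a compact interval known to contain $I$. Let $\check\varphi$ minimize, to within $1/n$,
$$\sup_{w,w'\in\mathcal W}\big|\widehat k(\alpha(w),w')-\widehat k(\alpha(w'),w)\big|$$
over nondecreasing $\alpha:\mathcal W\to\mathcal U$. Let $\check\psi$ be its generalized inverse with values in $\mathcal W$, and extend $\check\varphi$ by its end values outside $\mathcal W$.

**Theorem 4** *Suppose $P[\delta=1\mid X,Y]=p(V)$, with $p$ positive and Lipschitz on a neighborhood of $I$. Suppose $c$ satisfies (E), is twice continuously differentiable on $(0,1)^2$, and is rigid on $I$. Then*
$$\sup_{y:\,F_2(y)\in I}|\check\varphi(\widehat L(y))-F_2(y)|+\sup_{\mathcal U\times I}|\widehat k(u,\check\psi(v))-c(u,v)|=O_P(\varepsilon_n).$$

**Proposition 3** *The Gaussian copulas with $0<|\rho|<1$, the Clayton copulas with $\theta>0$ and the Frank copulas with $\theta\ne0$ are rigid on every nondegenerate compact subinterval of $(0,1)$. These Frank copulas also satisfy (R).*

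**Remark 1**

1. The estimators never use the censored times. The results therefore also apply to outcomes missing not at random, with $X$ as a shadow variable.
2. Theorem 3 needs bounded derivatives on the closed square, so it covers the Frank family but not the Gaussian or Clayton families. We do not claim that $\widehat{\mathbb C}$ is efficient. The minimax exponent for $s>1$ and the numerical solution of (2) are not studied here.

## Appendix: Proofs of main results

The symbol $\lesssim$ hides constants that do not depend on $n$ or $h$. We identify measures with their distribution functions.

**Proof of Proposition 1.**

1. Put $\tau(u,v)=(\chi^{-1}(u),\chi(v))$ and $D(u,v)=c(u,\chi(v))-c(u,v)$. Since $\|c\circ\tau-c\|\le\Delta(\chi)$, we have $\|D\circ\tau-D\|\le2\Delta(\chi)$. The iterates $\chi^j(v)$ form a monotone sequence in $[0,1]$. Hence $|\chi^{j+1}(v)-\chi^j(v)|\le1/J$ for some $0\le j<J$. For this $j$ we have $|D(\tau^j(u,v))|\le BJ^{-s}$, and the claim follows.

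2. We have $\mathcal Lq(v)=\nu(v)q(v)-\int c_2(u,v)c_2(v,u)q(u)\,du$. The integral operator is compact and takes values in the continuous functions, so the null space of $\mathcal L$ consists of continuous functions. By antisymmetry, $\int q\,\mathcal Lq=\frac12\iint(\mathcal Tq)^2$. Thus $\mathcal L$ is injective, and invertible by the Fredholm alternative. In particular,
$$\|q\|\lesssim\|\mathcal Tq\|.\tag{5}$$
Since $c_2$ is uniformly continuous and $\min\nu>0$, there are $a,\eta_0>0$ such that
$$\|c(\cdot,v')-c(\cdot,v)\|\ge a|v'-v|\quad\text{whenever }|v'-v|\le\eta_0.\tag{6}$$
Let $q=\chi-\mathrm{id}$. By part 1, $\|D\|\to0$ as $\Delta(\chi)\to0$. Once $\|D\|<a\eta_0$, the continuous function $|q|$, which vanishes at $0$, cannot reach $\eta_0$. Hence $\|q\|\le\|D\|/a\to0$. Taylor's formula gives $\|\mathcal Tq\|\le\Delta(\chi)+o(\|q\|)$, and (5) proves the claim for small $\Delta(\chi)$. For other values it follows from $\|q\|\le1$. ■

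**Proof of Theorem 1.**

1. Let $\psi^\circ$ belong to the second model, and put $\chi=\varphi\circ\psi^\circ$. By (1), the copula density of that model is $c(u,\chi(v))$ almost everywhere. Its symmetry and the continuity of $c$ give $c(u,\chi(v))=c(\chi(u),v)$ on $(0,1)^2$. In the notation of the preceding proof, $D=D\circ\tau^j$ for all $j\in\mathbb Z$.

Fix $(u,v)\in(0,1)^2$. As $j\to+\infty$, the points $\tau^j(u,v)$ and $\tau^j(u,\chi(v))$ have a common limit, and likewise as $j\to-\infty$. If $c$ is continuous at either limit, then $D(u,v)=0$.

Otherwise both limits are corners. The orbit of $v$ then runs between $0$ and $1$, so $\chi$ has no fixed point in $(0,1)$. The two corners are therefore $(0,1)$ and $(1,0)$, and $c$ is discontinuous at both. For every $x\in(0,1)$,
$$\int_0^1c(x,\chi^j(y))\,dy=\int_0^1c(\chi^j(x),y)\,dy=1.$$
Letting $j\to\pm\infty$ gives $c(x,0)=c(x,1)=1$ by bounded convergence. By symmetry $c=1$ on all four open edges, a case that was excluded. Hence $D=0$.

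2. If $\chi\ne\mathrm{id}$, take a component $(a,b)$ of $\{\chi\ne\mathrm{id}\}$. For $v\in(a,b)$ and $u\in(0,1)$ we have $c(u,v)=c(u,\chi^j(v))$ for all $j$, so $c(u,v)=c(u,a)$. This contradicts the assumption. Thus $\psi^\circ=\psi$, and (1) identifies $F_2$. ■

Let $H_n$ and $\widehat H$ be the empirical laws of $(U_i,W_i)$ and of $(\widehat U_i,\widehat W_i)$ over the uncensored subjects, and put $d_n=(\log n/n)^{1/2}$. Write $\|a\|_{\rm v}$ for the supremum norm plus the total variation of a univariate function. Such a function is a signed mixture of indicators of intervals, with mass $\lesssim\|a\|_{\rm v}$. Hence, if $a\otimes b$ vanishes outside a rectangle $R_0$, every signed measure $\mu$ satisfies
$$\Big|\int a\otimes b\,d\mu\Big|\lesssim\|a\|_{\rm v}\|b\|_{\rm v}\sup_{R\subset R_0}|\mu(R)|,\tag{7}$$
where $R$ ranges over rectangles.

**Lemma 1** *Suppose $k$ is bounded and $\bar p\ge p_0$. With probability $1-O(n^{-1})$, every rectangle $R$ with sides at most $h$, where $h\ge d_n$, satisfies*
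$$|\widehat H(R)-H(R)|\lesssim hd_n.\tag{8}$$
*If $k$ is Lipschitz, then also*
$$|\widehat H(R)-H_n(R)|\lesssim hd_n\big\{h^{1/2}+(d_n/h)^{1/2}\big\}.\tag{9}$$
*On the same event, $\|\widehat k-k\|\lesssim d_n/h+h^s$ if $k$ is $s$-Hölder, and $\|\widehat k-k\|\lesssim d_n/h+h^2$ if $k$ has a Lipschitz gradient. The constants depend only on $p_0$, $K$ and the bounds on $k$.*

**Proof.** By Hoeffding's inequality we may assume $N\ge np_0/2$. Condition on the $\delta_i$, apply Bernstein's inequality to the rectangles with vertices on a grid of mesh $1/n$, and bracket the other rectangles. With the stated probability, for all $R$,
$$|H_n(R)-H(R)|\lesssim d_n|R|^{1/2}+d_n^2.\tag{10}$$
The same bound holds over intervals for the uniform empirical laws $\Gamma_1$ of all the $U_i$ and $\Gamma_2$ of the uncensored $W_i$.

Now $\widehat H(R)=H_n(R')$, where $R'$ is the preimage of $R$ under $\Gamma_1\times\Gamma_2$. Since $\|\Gamma_j-\mathrm{id}\|\lesssim d_n$, the set $R\triangle R'$ is a union of boundedly many rectangles of area $O(hd_n)$. Together with (10), this gives (8).

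The empirical mass of each side of $R'$ equals the length of the corresponding side of $R$, up to $O(1/n)$. The two lengths therefore differ by $O(d_nh^{1/2})$. If $k$ is Lipschitz, it varies by $O(h)$ on $R\cup R'$, so $|H(R')-H(R)|\lesssim h^{3/2}d_n$. Applying (10) to the pieces of $R\triangle R'$ gives (9).

The last claims follow from (7), (8), $\|\mathcal K_x\|_{\rm v}\lesssim1/h$, and the identities $\int_0^1\mathcal K_x=1$ and $\int_0^1(y-x)\mathcal K_x(y)\,dy=0$. ■

The lower bounds use the following model.

**Model (M).** Take a copula density $c$, a constant $\bar p$, and a Lipschitz homeomorphism $\psi$ with $0<\bar p\psi'\le1$. Draw $(U,V)$ from $c$, and set $X=U$ and $Y=1+\psi(V)$. Let $C=3$ with conditional probability $\bar p\psi'(V)$, and $C=1/2$ otherwise. Then (S) holds with $p=\bar p\psi'$. An uncensored pair $(X,Z-1)$ has subdensity $\bar pk$, and a censored $X$ has subdensity $1-\bar p\int k(\cdot,w)\,dw$.

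We also use moment matching, in the spirit of Lepski et al. (1999) and Cai & Low (2011). For $\lambda>1$, a *$\lambda$-map* is a piecewise linear homeomorphism with slopes in $[1/\lambda,\lambda]$. The next lemma shows that a random change of scale can hide a change of height.

**Lemma 2** *Fix $\lambda>1$ and an integer $m\ge1$. For $x_0>0$, let $\theta_0$ be the trapezoid equal to $1$ on $[-x_0,x_0]$ and to $0$ outside $(-1,1)$. If $x_0$ is small enough, there are $\varrho>1$ and finitely supported random $\lambda$-maps $\alpha,\alpha^\dagger$ of $[-1,1]$ such that*
$$E(\theta_0\circ\alpha)^{\otimes j}=E(\varrho\,\theta_0\circ\alpha^\dagger)^{\otimes j},\qquad j=1,\dots,m.$$

**Proof.** Consider the continuous functions $\theta$ on $[-1,1]$ that vanish at $\pm1$ and are piecewise linear with knots $y_i^\pm=(4i\pm1)x_0$, $0\le i\le m$. Give them the coordinates $z_i^\pm=\theta(y_i^\pm)-1$, and let $E_i=\{z_i^-=z_i^+=0\}$. For small $x_0$, the trapezoid with plateau $[y_i^-,y_i^+]$ has slopes close to those of $\theta_0$. It therefore has a neighborhood $O_i$ in $E_i$ whose elements all have the form $\theta_0\circ\alpha$, with $\alpha$ a $\lambda$-map.

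A polynomial that vanishes on $\bigcup_iO_i$ vanishes on every $E_i$. Each of its monomials then contains $z_i^-$ or $z_i^+$ for every $i$, and so has degree at least $m+1$. Let $\mathbf m(\theta)$ be the vector of all monomials of degrees $1$ to $m$ in the coordinates. We have shown that the points $\mathbf m(\theta)$, $\theta\in\bigcup_iO_i$, lie in no affine hyperplane.

Choose $\theta^{(l)}\in\bigcup_iO_i$ such that the points $\mathbf m(\theta^{(l)})$ are the vertices of a full-dimensional simplex. For $\varrho$ close to $1$, its barycenter also lies in the simplex with vertices $\mathbf m(\varrho\theta^{(l)})$. The two sets of barycentric weights define the laws of $\alpha$ and $\alpha^\dagger$. The conclusion follows because $\theta(x)$ is affine in the coordinates. ■

**Proof of Theorem 2.**

1. Put $\chi=\varphi\circ\widehat\psi$, so that $k(u,\widehat\psi(v))=c(u,\chi(v))$. At $\alpha=\psi$, criterion (2) is at most $2\|\widehat k-k\|$. Hence
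$$\Delta(\chi)\le4\|\widehat k-k\|+n^{-1},\qquad|\widehat c(u,v)-c(u,\chi(v))|\le\|\widehat k-k\|.\tag{11}$$
On $\mathcal P$ we have $c\le1+B$, and $\varphi$ is $p_0^{-1}$-Lipschitz. Thus $k$ is uniformly bounded and $s$-Hölder. By Lemma 1, $\|\widehat k-k\|\lesssim\epsilon:=(\log n/n)^{s/(2s+2)}$ with the required probability. Apply Proposition 1 with $J=\lceil\epsilon^{-1/(s+1)}\rceil$.

2. We build densities $k$ with a row of bumps on each side of the diagonal. The heights of the bumps change so slowly that the data cannot tell which bump is the mirror image of which.

Fix $\eta\in(0,1/2)$ and $\lambda>1$ with $\lambda^6\le1/p_0$. Take $m$ with $4\eta(m+1)\ge2$, apply Lemma 2, and put $M=\lceil n^{\gamma/s+\eta}\rceil$. Throughout, $n$ is large.

*Step 1: shapes.* For $l\ge1$ let $x_l=l^{1/s}$, and let $\theta_l$ be the trapezoid equal to $1$ on $[-x_l,x_l]$ and to $0$ outside $(-x_{l+1},x_{l+1})$. Put $S=2x_{M+1}$. A *shape* is a function on $[-S,S]^2$ that vanishes on the boundary. Two shapes $f,\widetilde f$ are *linked* if $\widetilde f=f\circ(\alpha\times\beta)$ for some $\lambda^2$-maps $\alpha,\beta$. This relation is symmetric. Define
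$$f_J=\sum_{l=1}^J\theta_l\otimes\theta_l,\qquad0\le J\le M.$$
Since $\sum_{l\ge1}|\theta_l'(x)|\lesssim|x|^{s-1}$, these shapes are $s$-Hölder with a constant independent of $J$.

Let $\beta_*$ be the odd piecewise linear homeomorphism of $[-S,S]$ that sends $x_l$ to $x_{l+1}$ for $0\le l\le M$. Its slopes are bounded above and away from zero, uniformly in $M$. For $J<M$,
$$f_{J+1}\circ(\beta_*\times\beta_*)=f_J+\theta_0\otimes\theta_0.$$
For $0\le i\le i_0$, put $\beta^{(i)}=(1-i/i_0)\,\mathrm{id}+(i/i_0)\beta_*$ and
$$f_{J,i}=(f_J+\theta_0\otimes\theta_0)\circ(\beta^{(i)}\times\beta^{(i)})^{-1}.$$
For a large constant $i_0$, each $\beta^{(i)}\circ(\beta^{(i+1)})^{-1}$ is a $\lambda$-map. Thus consecutive $f_{J,i}$ are linked, and $f_{J,i_0}=f_{J+1}$.

*Step 2: a chain of pairs.* Let $j_0=\lceil\log n/\log\varrho\rceil$ and $t_j=\varrho^{j-j_0}$, so that $t_0\le1/n$ and $t_{j_0}=1$. For $J=0,\dots,M-1$ in turn, list the following pairs of possibly random shapes:

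- (a) $\big(f_J,\ f_J+t_0\,\theta_0\otimes\theta_0\big)$;
- (b) $\big(f_J+t_j(\theta_0\circ\alpha)\otimes\theta_0,\ f_J+t_{j+1}(\theta_0\circ\alpha^\dagger)\otimes\theta_0\big)$, for $0\le j<j_0$;
- (c) $(f_{J,i},f_{J,i})$, for $0\le i\le i_0$.

The maps $\alpha,\alpha^\dagger$ of Lemma 2 are extended by the identity outside $[-1,1]$. They leave $f_J$ unchanged, because $\theta_l=1$ on $[-1,1]$ for $l\ge1$.

Append $2\lceil\log n/\log\lambda\rceil+2$ copies of $(f_M,f_M)$. The list now has $T\asymp M\log n$ pairs, with $M\le T\le n$. Then append the whole list in reverse order, swapping the entries of each pair. Let $P_i$ and $P_i^\dagger$ be the laws of the two entries of pair $i$, for $1\le i\le2T$.

By construction, every shape in the support of $P_i^\dagger$ is linked to every shape in the support of $P_{i+1}$. Both $P_1$ and $P^\dagger_{2T}$ are concentrated at the zero shape. All the shapes are $s$-Hölder with a common constant.

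*Step 3: two priors on $\mathcal P$.* Put $b=1/(10T)$, $r=b/S$ and $j_*=\lceil T/2\rceil$. Define the constant $\ell_*$ by $\ell_*\sum_{i\in\mathbb Z}\lambda^{-|i|}=1/10$, and let
$$\ell_j=\max\big(b,\ \ell_*\lambda^{-|j-j_*|}\big),\qquad1\le j\le T.$$
Then $\sum_j\ell_j\le1/5$ and $\ell_1=\ell_T=b$. Whenever $\ell_j>b$, pairs $2j-1$ and $2j$ both equal $(f_M,f_M)$. Let $A_1,\dots,A_T$ be adjacent intervals of lengths $\ell_j$, starting at $1/5$. Let $A_1',\dots,A_T'$ be their translates starting at $3/5$.

For a shape $f$ and a rectangle $A\times A'$ with sides at least $b$, define $f^{A\times A'}$ as follows. Halve both sides, and place an affine copy of $\pm\kappa r^sf$ on each quarter, with checkerboard signs and a plus sign on the lower left quarter. Outside the rectangle the function is zero. Its integrals along horizontal and vertical lines vanish. For our shapes, its Hölder constant is $O(\kappa)$ and its supremum norm is $O(\kappa b^s)$.

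Given shapes $z_1,\dots,z_{2T}$, set
$$k(u,w)=1+\sum_{j=1}^T\Big\{z_{2j-1}^{A_j\times A_j'}(u,w)+z_{2j}^{A_j\times A_j'}(w,u)\Big\}.\tag{12}$$
Draw the $z_i$ independently. Under prior $0$, use $P_i^\dagger$ for odd $i$ and $P_i$ for even $i$. Under prior $1$, use $P_i$ for odd $i$ and $P_i^\dagger$ for even $i$, so that $z_1=z_{2T}=0$. Under prior $a\in\{0,1\}$, Step 2 provides $\lambda^2$-maps $\alpha_j,\beta_j$ with
$$z_{2j}=z_{2(j+a)-1}\circ(\alpha_j\times\beta_j),\qquad1\le j\le T-a.$$
We choose identity maps when the two shapes are equal.

Let $\psi$ map $A_{j+a}$ onto $A_j$ by an affine copy of $\alpha_j^{-1}$ on each half. Let it map $A_j'$ onto $A_{j+a}'$ by an affine copy of $\beta_j$ on each half. On the three remaining intervals let it be affine; its slopes there tend to $1$. Then $\psi$ is a $\lambda^3$-map of $[0,1]$.

Put $\bar z_j=z_{2(j+a)-1}\circ(\mathrm{id}\times\beta_j)=z_{2j}\circ(\alpha_j^{-1}\times\mathrm{id})$. Substitution in (12) gives
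$$c(u,v):=k(u,\psi(v))=1+\sum_{j=1}^{T-a}\Big\{\bar z_j^{A_{j+a}\times A_j'}(u,v)+\bar z_j^{A_{j+a}\times A_j'}(v,u)\Big\}.$$
This is a symmetric copula density. For a small constant $\kappa$, its Hölder constant is at most $B$. Model (M) with $\bar p=\lambda^{-3}$ has $\lambda^{-6}\le p\le1$, and so belongs to $\mathcal P$.

*Step 4: the copulas are separated.* Let $Q$ be the lower left quarter of $A_{j_*}\times A_{j_*}'$. Its area is the constant $\ell_*^2/4$. Under prior $1$, $c=1$ on $Q$. Under prior $0$, $c-1$ is a copy of $\kappa r^sf_M$ on $Q$. The shape $f_M$ is nonnegative, and is at least $M/2$ on a fixed fraction of its domain. The two values of the copula mass of $Q$ thus differ by an amount
$$\gtrsim r^sM\asymp b^s\asymp(M\log n)^{-s}\gg n^{-\gamma-2\eta}.\tag{13}$$

*Step 5: the data are indistinguishable.* Since $\int k(u,w)\,dw=1$, the data in (M) can be simulated from $n$ independent draws from $k$. Except on an event of probability $o(1)$, these can be extracted from a Poisson process with intensity $2nk$. Under either prior, the restrictions of this process to the $2T$ rectangles in (12) and to their complement are independent. It suffices to add up the total variation distances for the rectangles. Only pairs of types (a) and (b) contribute.

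On such a rectangle $k=k_0+e$, where $k_0\ge1/2$ is nonrandom and $e$ is the copy of the layer added to $f_J$. The rectangle has side $b$, and $r\le M^{-(s+1)/s}$. Since $s/\gamma\ge8$,
$$n\int e^2\lesssim nr^{2s+2}\le nM^{-s/\gamma}\le n^{-8\eta}.$$
Let $\Lambda_e$ be the likelihood ratio with respect to intensity $2nk_0$, and let $E_0$ be expectation under that intensity. Then $E_0[\Lambda_e\Lambda_{\tilde e}]=\exp(2n\int e\tilde e/k_0)$. Write $e,e^\dagger$ for the perturbations under the two priors, and $\bar\Lambda,\bar\Lambda^\dagger$ for the averaged likelihood ratios. Expanding the exponential,
$$E_0(\bar\Lambda-\bar\Lambda^\dagger)^2=\sum_{j\ge1}\frac{(2n)^j}{j!}\int\frac{\{Ee^{\otimes j}-E(e^\dagger)^{\otimes j}\}^2}{k_0^{\otimes j}}.$$
For type (b), Lemma 2 cancels the terms $j\le m$. The sum is then $O(n^{-8\eta(m+1)})$, and the distance is $O(n^{-2})$. For type (a), the factor $t_0\le1/n$ makes the distance $O(n^{-1})$. The total is $O(Tn^{-2}+Mn^{-1})\to0$.

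Hence the two error probabilities of any test between the priors add up to at least $1-o(1)$. By (13), an estimate of $\mathbb C$ with error at most $n^{-\gamma-2\eta}$ determines the prior. Since $\eta$ is arbitrarily small, part 2 follows. ■

**Proof of Theorem 3.**

1. The density $k$ has a Lipschitz gradient, so $\|\widehat k-k\|=O_P(\varepsilon_n)$ by Lemma 1. Let $\chi=\varphi\circ\widehat\psi$. By (11) and Proposition 1,
$$\|\widehat\varphi-\varphi\|=\|\chi-\mathrm{id}\|=O_P(\varepsilon_n),\qquad\|\widehat\varphi'-\varphi'\|=O_P(\varepsilon_n^{1/2}).\tag{14}$$
The second bound follows from the first by interpolation, because both derivatives are uniformly Lipschitz. Part 1 now follows from (1), (11) and $\|\widehat L-L\|=O_P(n^{-1/2})$.

2. Put $a=\mathcal K_u$, $b=(\mathcal K_v\circ\varphi)\varphi'$ and $\widehat b=(\mathcal K_v\circ\widehat\varphi)\widehat\varphi'$. Then
$$\begin{aligned}\widehat c^{\,*}(u,v)-\int a\otimes b\,dH_n={}&\int a\otimes(\widehat b-b)\,d(\widehat H-H)+\int a\otimes b\,d(\widehat H-H_n)\\&+\int a\otimes(\widehat b-b)\,dH.\end{aligned}$$
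With probability tending to one, $b$ and $\widehat b$ are supported in a common interval of length $O(h)$. Differentiating and using (14) gives
$$h\|\widehat b-b\|_{\rm v}=O_P\big(\varepsilon_n/h+\varepsilon_n^{1/2}+h\big).$$
By (7)–(9), the first two terms are therefore
$$O_P\Big(\frac{d_n}h\Big\{\frac{\varepsilon_n}h+\varepsilon_n^{1/2}+h^{1/2}+\Big(\frac{d_n}h\Big)^{1/2}\Big\}\Big)=o_P(n^{-1/2}h^{-1}).$$
The third term equals $\iint\mathcal K_u(x)\mathcal K_v(y)\{c(x,\chi(y))-c(x,y)\}\,dx\,dy=O_P(\varepsilon_n)$. This is $o_P(n^{-1/2}h^{-1})$ because $nh^6(\log n)^2\to0$. All these bounds are uniform in $(u,v)$.

For uncensored subjects, $\varphi'(W_i)=\bar p/p(V_i)$. The leading term of (4) is thus $N/(n\bar p)=1+O_P(n^{-1/2})$ times $\int a\otimes b\,dH_n$. This integral is uniformly $O_P(1)$ by (7) and (10), which proves (4). The leading term has bias $O(h^2)$, variance $\sigma_n^2\{1+o(1)\}$, and summands of size $O(n^{-1}h^{-2})=o(\sigma_n)$. Lindeberg's theorem gives the normal limit.

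3. We have $\|\widetilde c-c\|=O_P(\varepsilon_n)$. Interpolation with the bounded third derivatives gives $\|\widetilde c_2-c_2\|=O_P(\varepsilon_n^{2/3})$. The estimated operator therefore converges to $\mathcal L$ in norm. It is invertible with probability tending to one, and $\sup_t\|\widetilde g_t-g_t\|=o_P(1)$. Put
$$G_t(u,w)=g_t(u,\varphi(w))\varphi'(w),\qquad\widetilde G_t(u,w)=\widetilde g_t(u,\widehat\varphi(w))\widehat\varphi'(w),$$
so that $\widehat{\mathbb C}(t)=\int\widetilde G_t\,d\widehat H$.

*Bias.* The correction in $\widetilde g_t$ is antisymmetric, so $\iint\widetilde g_tc=\mathbb C(t)$. Also $\int\widetilde g_t\widetilde c_2\,du=0$, as in (3). Uniformly in $t$,
$$\begin{aligned}\int\widetilde G_t\,dH-\mathbb C(t)&=\iint\widetilde g_t(u,v)\{c(u,\chi(v))-c(u,v)\}\,du\,dv\\&=\iint\widetilde g_t\,(c_2-\widetilde c_2)\,\{\chi(v)-v\}\,du\,dv+O_P(\varepsilon_n^2).\end{aligned}$$
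This is $O_P(\varepsilon_n^{5/3})=o_P(n^{-1/2})$.

*Expansion of $\widehat H$.* In the proof of Lemma 1, take $R=[0,u]\times[0,w]$. By the interval version of (10), the upper corner of $R'$ is $(2u-\Gamma_1(u),\,2w-\Gamma_2(w))+O_P(d_n^{3/2})$. Then (10) and Taylor's formula give $\widehat H-H=n^{-1}\sum_i\zeta_i+O_P(d_n^{3/2})$ uniformly, where
$$\begin{aligned}\zeta_i(u,w)={}&\frac{\delta_i}{\bar p}\Big[\mathbf 1(U_i\le u,W_i\le w)-H(u,w)-\partial_wH(u,w)\{\mathbf 1(W_i\le w)-w\}\Big]\\&-\partial_uH(u,w)\{\mathbf 1(U_i\le u)-u\}.\end{aligned}$$
By Donsker's theorem, $\mathbb H_n=\sqrt n(\widehat H-H)$ converges weakly to a Gaussian process with continuous paths.

*Replacing $\widetilde G_t$ by $G_t$.* The function $q_t=\mathcal L^{-1}r_t$ satisfies
$$\nu(v)q_t(v)=r_t(v)+\int c_2(u,v)c_2(v,u)q_t(u)\,du,$$
so $\sup_t\|q_t\|_{\rm v}<\infty$. The function $c_2$ has bounded first and mixed derivatives, and is therefore a signed mixture of indicators of rectangles with finite mass. Such mixtures are stable under products and under monotone changes of a coordinate. Hence $G_t$ is such a mixture, with mass bounded uniformly in $t$. The same argument applies to $\widetilde G_t$. Thus, for all signed measures $\mu$,
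$$\sup_t\Big\{\Big|\int G_t\,d\mu\Big|+\Big|\int\widetilde G_t\,d\mu\Big|\Big\}\le O_P(1)\sup_R|\mu(R)|.\tag{15}$$
The functions $g_t(u,\cdot)$ have uniformly bounded variation, so (14) also gives $\sup_t\iint|\widetilde G_t-G_t|=o_P(1)$.

Let $\mathbb H_n^J$ be the bilinear interpolant of $\mathbb H_n$ on the grid of mesh $1/J$. Its density is bounded by $4J^2\|\mathbb H_n\|$. By (15),
$$\sup_t\Big|\int(\widetilde G_t-G_t)\,d\mathbb H_n\Big|\le O_P(1)\|\mathbb H_n-\mathbb H_n^J\|+J^2o_P(1).$$
Letting $n\to\infty$ and then $J\to\infty$ shows that the left side is $o_P(1)$. Therefore
$$\widehat{\mathbb C}(t)-\mathbb C(t)=\frac1n\sum_{i=1}^n\int G_t\,d\zeta_i+o_P(n^{-1/2})$$
uniformly in $t$. Weak convergence follows, because $\mu\mapsto(\int G_t\,d\mu)_t$ is a bounded linear map.

*The influence function.* Integrating $G_t$ against $\partial_wH\cdot\{\mathbf 1(W_i\le w)-w\}$ gives $\varphi'(W_i)E[g_{t,i}\mid V_i]-\mathbb C(t)$, since the term containing $k_2$ vanishes by (3). Integrating it against $\partial_uH\cdot\{\mathbf 1(U_i\le u)-u\}$ gives
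$$E[g_{t,i}\mid U_i]-\mathbb C(t)+\iint g_t\,c_1\{\mathbf 1(U_i\le u)-u\}\,du\,dv.$$
Collecting terms yields $\int G_t\,d\zeta_i=\xi_i(t)$. ■

**Proof of Proposition 2.**

Let $\Pi_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, with $\|\Pi_j\|=1$. Put
$$\varphi^{[j]}(w)=w+j^{-7}\int_0^w\Pi_j,\qquad e_j(u)=j^{-7}\int_0^1c(u,w)\Pi_j(w)\,dw.$$
Let $\psi^{[j]}$ be the inverse of $\varphi^{[j]}$, and set $c^{[j]}(u,v)=c(u,\psi^{[j]}(v))-e_j(u)$. This function has uniform margins and is positive for large $j$. Use model (M) with $\bar p=1/2$, once with $(c,\mathrm{id})$ and once with $(c^{[j]},\psi^{[j]})$. Markov's polynomial inequality gives $\|\Pi_j^{(i)}\|\le(2j^2)^i$, which proves part 1 as $j\to\infty$.

The two densities $k$ differ by $e_j(u)$, so the laws of one observation are within $\|e_j\|$ in total variation. The polynomial $\Pi_j$ is orthogonal to those of lower degree, and these approximate the analytic functions $c(u,\cdot)$ geometrically fast, uniformly in $u$. Hence $\|e_j\|\lesssim e^{-aj}$ for some $a>0$. Taking $j=\lceil2a^{-1}\log n\rceil$ proves part 2.

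Markov's inequality also gives $\|\psi^{[j]}-\mathrm{id}\|=\|\varphi^{[j]}-\mathrm{id}\|\gtrsim j^{-9}$. By (6), $\|c^{[j]}-c\|\gtrsim j^{-9}$. The difference is uniformly Lipschitz, so it keeps its sign and this size on a square of side $\gtrsim j^{-9}$. Integrating over that square proves part 3. ■

**Proof of Theorem 4.**

On a neighborhood of $\mathcal U\times\mathcal W$, the formula for $k$ in (1) holds and $k$ has a Lipschitz gradient. The proof of Lemma 1 uses $k$ only near $R$. Hence $\widehat k-k=O_P(\varepsilon_n)$ uniformly on $\mathcal U\times\mathcal W$. As in (11), the nondecreasing map $\chi=\check\varphi\circ\psi:I\to\mathcal U$ satisfies
$$\sup_{u,v\in I}|c(u,\chi(v))-c(\chi(u),v)|=O_P(\varepsilon_n).$$
Consider any sequence of nondecreasing maps $I\to\mathcal U$ for which the left side tends to zero. By Helly's theorem and rigidity, it converges to the identity pointwise, and hence uniformly. So $\sup_I|\chi-\mathrm{id}|=o_P(1)$.

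Taylor's formula and (5), applied on $I$, improve this to $O_P(\varepsilon_n)$. Since $\psi$ is bi-Lipschitz on $I$, the errors of $\check\varphi$ on $\mathcal W$ and of $\check\psi$ on $I$ are also $O_P(\varepsilon_n)$. The result follows from (1). ■

**Proof of Proposition 3.**

*Condition (R).* In each family,
$$c_2(u,v)=A(u,v)\,a(v)\,\{x(u)-\rho\,x(v)\},$$
where $A$ is symmetric, $A$ and $a$ do not vanish, $x$ is strictly monotone, and $0<|\rho|<1$. The choices are as follows.

- For the Gaussian copula, $x=\Phi^{-1}$ and $\rho$ is the correlation.
- For the Clayton copula, $x(u)=u^{-\theta}-1-\theta$ and $\rho=\theta/(1+\theta)$.
- For the Frank copula, put $y=\theta(2u-1)/4$ and $z=\theta(2v-1)/4$. Then $c$ is proportional to $\{\cosh(y-z)-e^{-\theta/2}\cosh(y+z)\}^{-2}$. The formula holds on the closed square, with $x(u)=\tanh y$ and $\rho=\tanh(\theta/4)$.

Clearly $\nu>0$ on every interval. For distinct $u,v,w$, the equations $\mathcal Tq=0$ form a linear system in $q(u),q(v),q(w)$. As in Kolmogorov's cycle criterion for reversibility (Kelly, 1979), its determinant is, up to sign,
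$$c_2(u,v)c_2(v,w)c_2(w,u)-c_2(v,u)c_2(w,v)c_2(u,w).$$
This is a nonzero multiple of $\rho(1+\rho)\{x(u)-x(v)\}\{x(v)-x(w)\}\{x(w)-x(u)\}$. Hence $q=0$.

It remains to solve $c(u,\chi(v))=c(\chi(u),v)$. In each case we express $\chi$ in a convenient coordinate.

*Gaussian.* In normal scores the equation reads
$$2\chi(y)z-\rho\chi(y)^2-\rho z^2=2y\chi(z)-\rho y^2-\rho\chi(z)^2.$$
Taking differences in both variables gives $\chi(y)=ay+b$, with $a\ge0$. Then $2by+\rho\{\chi(y)^2-y^2\}$ is constant, which forces $a=1$ and $b=0$.

*Frank.* Use the coordinates $y,z$ above. Fixing two values of $z$ shows that $e^{\chi(y)}$ and $e^{-\chi(y)}$ are linear combinations of $e^y$ and $e^{-y}$. Their product is $1$ and $\chi$ is nondecreasing, so $\chi(y)=y+b$. The equation becomes $\cosh(y-z+b)=\cosh(y-z-b)$, and $b=0$.

*Clayton.* Use $y=u^{-\theta}$ and $z=v^{-\theta}$. Put $\beta=(1+\theta)/(1+2\theta)$ and $\mu(y)=\{y/\chi(y)\}^\beta$. The equation becomes
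$$\mu(y)\{\chi(y)+z-1\}=\mu(z)\{y+\chi(z)-1\}.$$
Hence $\mu$ and $\mu\chi=y\mu^{1-1/\beta}$ are both affine. Since $1-1/\beta\in(-1,0)$, differentiating the second function twice shows that $\mu$ is constant. Thus $\chi(y)=ay$, and the equation gives $a=1$. ■

## References

[1] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press, Baltimore.

[2] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

[3] Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* **110**, 721–738.

[4] Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* **119**, 1044–1054.

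[5] D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *J. Econometrics* **154**, 1–15.

[6] Gribkova, S. and Lopez, O. (2015). Nonparametric copula estimation under bivariate censoring. *Scand. J. Statist.* **42**, 925–946.

[7] Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76**, 325–330.

[8] Jones, M. C. (1993). Simple boundary correction for kernel density estimation. *Statist. Comput.* **3**, 135–146.

[9] Kelly, F. P. (1979). *Reversibility and Stochastic Networks.* Wiley, Chichester.

[10] Lejeune, M. and Sarda, P. (1992). Smooth estimators of distribution and density functions. *Comput. Statist. Data Anal.* **14**, 457–471.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

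[12] Li, W., Miao, W. and Tchetgen Tchetgen, E. (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

[13] Miao, W., Liu, L., Tchetgen Tchetgen, E. and Geng, Z. (2015). Identification, doubly robust estimation, and semiparametric efficiency theory of nonignorable missing data with a shadow variable. arXiv:1509.02556.

[14] Rabhi, Y. and Bouezmarni, T. Nonparametric inference for copula density function under random censoring. Technical report, Université de Sherbrooke.

[15] Rabhi, Y., Bouezmarni, T. and Taamouti, A. (2025). Modelling the dependence structure for censored time-to-events: theory and applications. Working Paper in Economics 202504, University of Liverpool.

[16] Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* **45**, 89–103.

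[17] Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scand. J. Statist.* **23**, 461–471.

[18] Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* **90**, 747–764.

[19] Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

[20] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

[21] Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82**, 127–138.
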